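# The Sample Complexity of Heavy-Tailed Analogues of the Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In Independent Component Analysis (ICA) one tries to recover an $n\times n$ matrix $A$ from observations of $X=AS$, where the sources $S_i$ are independent. For sources with only a bounded $(1+\gamma)$-moment, $0<\gamma<1$, Anderson, Goyal, Nandi and Rademacher proposed a membership oracle for the centroid body of $X$ and two ways to orthogonalize $A$. We determine, up to logarithmic factors, how many samples each of these needs for accuracy $\epsilon$.

(1) Every membership oracle for the centroid body needs $\tilde\Omega((\sqrt n/\epsilon)^{1+1/\gamma})$ samples, even for one query and a diagonal $A$. Their linear programming oracle attains this bound.

(2) Orthogonalization via centroid body scaling has sample complexity $\tilde\Theta(n^{(3+\gamma^2)/(1+\gamma)^2}/\epsilon^2)$, against $\Theta(n^2/\epsilon^2)$ for the empirical covariance. Centroid body scaling therefore has the better exponent exactly when $\gamma>\sqrt5-2$. For heavier tails it is polynomially worse than the covariance matrix that it was designed to replace.

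## 1 Introduction

An *ICA model* is a random vector $X=AS$ in $\mathbb R^n$, where $A$ is invertible and $S$ has independent coordinates. Algorithms for estimating $A$ commonly begin with *orthogonalization*: they look for a matrix $B$ such that the columns of $BA$ are orthogonal. The usual choice is the inverse square root of the covariance matrix, which may not exist for heavy-tailed sources. Anderson, Goyal, Nandi and Rademacher [AGNR15] replaced the covariance by the *centroid body* $\Gamma X$, the convex body with support function $u\mapsto\mathbb E|\langle u,X\rangle|$. This gave a polynomial time algorithm under a $(1+\gamma)$-moment bound.

In [AGNR17] the same authors developed a practical version, HTICA. It involves three procedures.

- A membership oracle for $\Gamma X$ tests, by one linear program, whether the query lies in the centroid body of the sample.
- *Centroid body scaling* shrinks each sample point into that body and whitens the result.
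- The second orthogonalizer simply whitens with the empirical covariance.

The oracle is shown there to need polynomially many samples. For well-conditioned $A$, the lemmas used give $(n^4/\epsilon^2)^{1/2+3/\gamma}$. Centroid body scaling is shown to be correct for the true distribution, and its use on samples is justified through the accuracy of the oracle. In the experiments it usually outperforms the covariance. We know of no later improvement of these guarantees, and of no lower bound showing what dependence on $n$ is necessary.

**Our contributions.** We find the worst-case sample complexity of all three procedures.

| Procedure | Samples | Lower bound applies to |
|---|---|---|
| Membership in $\Gamma X$ | $\tilde\Theta\big((\sqrt n/\epsilon)^{1+1/\gamma}\big)$ | every algorithm |
| Centroid body scaling | $\tilde\Theta\big(n^{(3+\gamma^2)/(1+\gamma)^2}/\epsilon^2\big)$ | this procedure |
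| Empirical covariance | $\Theta(n^2/\epsilon^2)$ | this procedure |

Each entry is the sample size from which on the success probability is at least $2/3$ for all models. Here $\gamma$ and the moment bound are fixed, and $\epsilon$ is below a small constant. The first row assumes $\|A\|=O(1)$, and the lower bound in the second assumes $\epsilon\ge1/\mathrm{poly}(n)$. None of these is a lower bound for ICA itself.

*Orthogonalization via centroid body scaling.* We construct a model in which a polynomially small fraction of the sample carries much of the scaled covariance (Theorem 4). We then show that no model is worse, up to logarithms (Theorem 5). The exponent of $n$ increases from $1$ to $3$ as $\gamma$ decreases from $1$ to $0$. The upper bound cannot come from approximating $\Gamma X$. At this sample size, no algorithm can estimate the true scaling factors to within any constant factor (Corollary 9).

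*Orthogonalization via covariance.* This case is much easier, and we include it for comparison (Proposition 6). Whitening with heavy-tailed sources was studied by Chen and Bickel [CB05]. Our upper bound is the classical variance computation for a sample correlation. The lower bound comes from two large entries falling in the same sample. Such collisions are known to produce outlying eigenvalues of heavy-tailed correlation matrices [LLL+26]; see [HY20] for the bulk of the spectrum.

*Membership in the centroid body.* Estimating a single mean under a $(1+\gamma)$-moment bound takes $\epsilon^{-1-1/\gamma}$ samples [DLLO16]. In the other direction, Mendelson [Men20] showed that $\tilde O(n/\epsilon^2)$ samples approximate the whole support function when the $L_2$ and $L_1$ norms of linear forms are equivalent. Theorem 8 shows that in the heavy-tailed ICA model, $1/\gamma$ must also enter the exponent of the dimension. The bound exceeds the cost of estimating one value of the support function by nearly a factor of $n$. We prove it by encoding support size estimation in a membership query and applying the moment matching method used for that problem [VV11, WY19].

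## 2 Preliminaries

Fix $\gamma\in(0,1)$ and $M\ge2$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and $M$. Put
$$p=1+\gamma,\qquad r=1+\frac1\gamma,\qquad \nu=\frac{1-\gamma}{1+\gamma},\qquad \kappa=1+\nu+\nu^2=\frac{3+\gamma^2}{(1+\gamma)^2}.$$
Then $2/p=1+\nu$ and $2/r=1-\nu$. Unmarked norms are Euclidean or spectral, and $B_2^n$ is the Euclidean unit ball.

**Definition 1 (Admissible model).** An ICA model $X=AS$ is *admissible* if each $S_i$ is symmetric, $\mathbb E|S_i|=1$ and $\mathbb E|S_i|^p\le M$.

These are the assumptions of [AGNR17]. All our hard instances are built from one family. A *spiked variable* with rate $\theta$ and height $H\ge1$, where $\theta H^p\le1$, has a uniformly random sign. Its absolute value is $H$ with probability $\theta$ (a *spike*) and $1$ otherwise. Unless stated otherwise, $H=\theta^{-1/p}$. Its first and $p$-th absolute moments lie in $[1,2]$. Hence a vector $X$ of independent spiked variables is admissible, with $A=\operatorname{diag}(\mathbb E|X_i|)$.

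The Minkowski functional of a symmetric convex body $K$ with support function $h_K$ is $\|y\|_K=\sup_{u\ne0}\langle u,y\rangle/h_K(u)$. The empirical centroid body $\Gamma_N$ of samples $x_1,\dots,x_N$ has support function $h_N(u)=\frac1N\sum_k|\langle u,x_k\rangle|$.

Both orthogonalizers output $B=(\frac1N\sum_kw_kx_kx_k^T)^{-1/2}$. The covariance uses $w_k=1$. Centroid body scaling uses $w_k=\omega(\|x_k\|_{\Gamma_N})^2$, where $\omega(t)=\tanh(t)/t$ and $\omega(0)=1$. The function $\omega$ is decreasing, $t\omega(t)$ is increasing, and
$$\frac1{1+t}\le\omega(t)\le\min\{1,1/t\}.\tag{1}$$

**Definition 2 (Orthogonalization error).** For a positive definite $Q$, let $\Delta(Q)$ be the infimum of all $t$ such that $e^{-t}D\preceq Q\preceq e^tD$ for some positive diagonal $D$. Put $\Delta(Q)=\infty$ if $Q$ is singular. The *error* of $B$ is $\Delta((BA)^TBA)$.

The error is the logarithm of the smallest condition number obtainable by rescaling the columns of $BA$. The covariance theorem of [AGNR17] uses the additive error $\|(BA)^TBA-D\|$ instead. That quantity can be reduced by shrinking $B$, and it does not control angles between short columns, so we use the relative version throughout.

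We have $\Delta(Q^{-1})=\Delta(Q)$, and $e^{-t}Q\preceq Q'\preceq e^tQ$ implies $|\Delta(Q)-\Delta(Q')|\le t$. Let $D_Q$ be the diagonal part of $Q$, and let $\operatorname{off}(Q)=\|D_Q^{-1/2}QD_Q^{-1/2}-I\|$. Any diagonal bounds on $Q$ also hold for $D_Q$, which gives the first of the following inequalities. The second follows by taking $D=D_Q$.
$$\Delta(Q)\ge\tfrac12\ln(1+\operatorname{off}(Q)),\qquad \Delta(Q)\le2\operatorname{off}(Q)\ \text{ if }\operatorname{off}(Q)\le\tfrac12.\tag{2}$$

For independent random signs $\sigma_i$, Khintchine's and Jensen's inequalities give
$$\mathbb E\Big|\sum_i\sigma_ia_i\Big|\ge\max\{\|a\|/2,\|a\|_\infty\},\qquad \mathbb E\Big|\sum_i\sigma_ia_i\Big|^p\le\|a\|^p\le\sum_i|a_i|^p.\tag{3}$$
By symmetrization, i.i.d. copies $Z_k$ of a random variable $Z$ therefore satisfy
$$\mathbb E\Big|\frac1N\sum_kZ_k-\mathbb EZ\Big|^p\le4N^{1-p}\,\mathbb E|Z|^p.\tag{4}$$
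In an admissible model, Hölder's inequality gives
$$\Pr(|S_i|\ge1/2)\ge c_0:=(2M^{1/p})^{-r}.\tag{5}$$

In Section 3 we assume $N\ge n\ge2$ and write $\ell=\ln N$. An event holds *typically* if it fails with probability $O(1/N)$. We use each of the following bounds at most $O(N^3)$ times, so all their conclusions typically hold together.

*Chernoff bound.* Suppose a sum of independent $[0,a]$-valued variables has mean $\mu$. Then it lies in $[\mu/2-Ca\ell,\ 2\mu+Ca\ell]$, except with probability $N^{-10}$.

*Prefix bound.* List at most $N$ independent events, each of probability at least $1/2$, in a fixed order. Except with probability $N^{-9}$, at least $m/8$ of the first $m$ events occur, for every $m\ge C\ell$. This follows from the Chernoff bound.

## 3 Sample complexity of the two orthogonalizers

Write $x_k=As_k$, and view $(s_{ki})$ as an $N\times n$ matrix with rows $s_k$. By linear equivariance, the weights $w_k$ do not depend on $A$. Hence $(BA)^TBA=NQ^{-1}$, where $Q=\sum_kw_ks_ks_k^T$, and the error is $\Delta(Q)$. From now on $\Gamma_N$ and $h_N$ are computed from the rows $s_k$.

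### 3.1 Weights that ignore the signs

The weights in centroid body scaling depend on every sign in the sample. We first replace them by weights that depend only on absolute values. Let $\bar\Gamma$ be the convex set with support function
$$\bar h(u)=\frac1N\sum_k\mathbb E_\sigma\Big|\sum_i\sigma_iu_is_{ki}\Big|.$$
This is the conditional expectation of $h_N(u)$ given all $|s_{ki}|$. Define
$$y_k=\omega(\|s_k\|_{\bar\Gamma})s_k\in\bar\Gamma,\qquad \bar Q=\sum_ky_ky_k^T,\qquad D_i=\sum_ky_{ki}^2,\qquad z_{ki}=\frac{y_{ki}}{\sqrt{D_i}}.$$

Let $m_i=\frac1N\sum_k|s_{ki}|=\bar h(e_i)$. By (3) and the triangle inequality, $\bar h(u)\ge\frac12(\sum_iu_i^2m_i^2)^{1/2}$. So by (5) and the Chernoff bound, once $N\ge C$, typically
$$m_i\ge c\ \text{ for all }i,\qquad \bar\Gamma\supseteq cB_2^n.\tag{6}$$

Write $y^{-j}$ for the vector $y$ with coordinate $j$ set to zero. Since $\bar\Gamma$ is invariant under coordinate sign changes,
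$$\max\{\|y^{-j}\|_{\bar\Gamma},\ |y_j|/m_j\}\le\|y\|_{\bar\Gamma}\le\|y^{-j}\|_{\bar\Gamma}+|y_j|/m_j.\tag{7}$$
For the same reason, the section of $\bar\Gamma$ by $\{y_j=0\}$ equals its projection onto that hyperplane. In particular, $\|s_k^{-j}\|_{\bar\Gamma}$ does not depend on column $j$.

**Lemma 3.** *Let the model be admissible, $\delta\in(0,1)$ and $N\ge C\ell^2n^{1+\nu}/\delta$. With probability at least $1-\delta-O(1/N)$, the matrix $Q$ of centroid body scaling satisfies $e^{-\rho}\bar Q\preceq Q\preceq e^\rho\bar Q$, where $\rho=C\ell\sqrt{n^{1+\nu}/(\delta N)}$.*

*Proof.* In each row, mark the first entry of largest absolute value. Let $t_{ki}=0$ for marked entries and $t_{ki}=|s_{ki}|$ for the others. By independence and Jensen's inequality,
$$\mathbb Et_{ki}^2\le\mathbb E|S_i|^p\cdot\mathbb E\max_{j\ne i}|S_j|^{2-p}\le M(Mn)^\nu=:b^2.$$

Replace by zero all entries with $t_{ki}>b\sqrt N$. On the unit sphere this changes each of $h_N$ and $\bar h$ by at most $\|g\|$, where
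$$g_i=\frac1N\sum_kt_{ki}\mathbf 1\{t_{ki}>b\sqrt N\}.$$
We have $\mathbb Eg_i\le b/\sqrt N$ and $\operatorname{Var}g_i\le b^2/N$. So $\|g\|\le b\sqrt{2n/(\delta N)}$ with probability at least $1-\delta$.

For the modified matrix, the Chernoff bound typically gives $\sum_kt_{ki}^2\le C\ell b^2N$ for all $i$. Condition on the absolute values and fix a unit vector $u$. The number $|\langle u,s_k\rangle|$ differs from the absolute value of its marked term, now a constant, by at most $|\sum_i\operatorname{sgn}(s_{ki})u_it_{ki}|$. After centering it is therefore sub-Gaussian with variance proxy $C\sum_iu_i^2t_{ki}^2$. Summing over the independent rows, for the modified matrix,
$$\Pr(|h_N(u)-\bar h(u)|>t)\le2\exp\big(-cNt^2/(\ell b^2)\big).$$

Take $t=C\ell b\sqrt{n/N}$ and a union bound over an $N^{-3}$-net of the sphere with at most $(3N^3)^n$ points. Both functions have Lipschitz constant at most $\sum_im_i$, which is typically at most $N^2$ by Markov's inequality. So the estimate extends to the whole sphere.

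Returning to the original matrix and using (6), we get $|h_N/\bar h-1|\le C\ell\sqrt{n^{1+\nu}/(\delta N)}\le1/2$. The two Minkowski functionals agree to the same order of relative error. So do the weights, by the monotonicity of $\omega(t)$ and $t\omega(t)$. ∎

### 3.2 A hard instance for centroid body scaling

**Theorem 4 (Lower bound).** *For every large $n$ there is an admissible model with the following property. Whenever $N\ge\ell^4n^{1+\nu}$ and $\ell\le n^{\nu^2/14}$, centroid body scaling has error at least*
$$\min\Big\{1,\ \ell^{-5}\sqrt{n^\kappa/N}\Big\}$$
*with probability $1-O(1/\ell)$.*

*Proof idea.* We use two blocks of sources. The first spikes so often that almost every sample contains a spike and is shrunk severely. The second spikes rarely, but its spikes make the centroid body contain a fairly large cube. The few samples with no spike are shrunk only enough to fit this cube. They form an $n^{1-\kappa}$ fraction of the data, yet up to logarithms they carry the scaled covariance of the second block. About $n/\epsilon^2$ of them are needed.

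*Proof.* Split the coordinates into sets $I$ and $J$ with $|I|=\lfloor n/2\rfloor$. Define $\theta$ by $(1-\theta)^{|I|}=n^{1-\kappa}$, so that $\theta=\Theta(\ln n/n)$. Let $X_i$ be spiked with rate $\theta_i=\theta$ for $i\in I$, and with rate $\theta_i=\theta':=\theta^{2/p}$ for $i\in J$. Put $\tau=(\theta')^{1/r}$. For large $n$,
$$\tau^2=\theta^{1-\nu^2}\ge1/n,\qquad \theta'=\tau^2\theta^{\kappa-1}\le C\ell^2\tau^2n^{1-\kappa}.\tag{8}$$
Rescaling columns does not change the $z_{ki}$, so we compute with $x_k$ in place of $s_k$.

Call a row *quiet* if it has no spike. Since $n\theta'\to0$, a row is quiet with probability $(1-o(1))n^{1-\kappa}$. Both $N\theta'$ and $Nn^{1-\kappa}$ are at least $\ell^4$. By the Chernoff bound, typically:

- every row has at most $C\ell$ spikes;
- column $i$ has between $N\theta_i/4$ and $4N\theta_i$ spikes, so $m_i\le5$;
- the number $N_q$ of quiet rows is $\Theta(Nn^{1-\kappa})$.

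We first estimate the weight of a quiet row $x_k\in\{\pm1\}^n$. By (3), for every $u$,
$$\bar h(u)\ge\frac1N\sum_l\max_i|u_ix_{li}|\ge\frac c\ell\sum_i\theta_i^{1/r}|u_i|\ge\frac{c\tau}\ell\|u\|_1.$$
Thus $\|x_k\|_{\bar\Gamma}\le C\ell/\tau$. Next let $u$ equal $x_k$ on $J$ and zero on $I$. Treating spikes and other entries separately gives $\bar h(u)\le\sqrt n+4\tau n\le5\tau n$, while $\langle u,x_k\rangle\ge n/2$. So by (1),
$$c\tau/\ell\le\omega(\|x_k\|_{\bar\Gamma})\le10\tau\quad\text{for every quiet row.}$$

For any other row, (1) and (7) give $\omega(\|x_k\|_{\bar\Gamma})\le5/\|x_k\|_\infty$, and $\|x_k\|_\infty\ge\theta^{-1/p}$. Hence $y_{kj}^2\le25$ if $x_{kj}$ is a spike, and $y_{kj}^2\le25\theta'$ if it is not. For $j\in J$ we conclude from (8) that
$$D_j\le C(N_q\tau^2+N\theta')\le C\ell^2N_q\tau^2.$$
Therefore $z_{kj}^2\ge c/(\ell^4N_q)$ for all quiet $k$ and all $j\in J$.

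Fix $i\in J$, and condition on all absolute values and on the signs in column $i$. The sums $\sum_kz_{ki}z_{kj}$, for $j\in J\setminus\{i\}$, are now independent Rademacher sums. Each has variance at least $c/(\ell^8N_q)$. By the Paley–Zygmund inequality, the square of each is at least half its variance with probability at least $1/12$. These sums are entries of one row of the matrix whose norm is $\operatorname{off}(\bar Q)$. So typically
$$\operatorname{off}(\bar Q)^2\ge\frac{cn}{\ell^8N_q}\ge\frac{cn^\kappa}{\ell^8N}.$$

Let $t$ be the minimum in the statement. By (2) and concavity of the logarithm, $\Delta(\bar Q)\ge\frac12\ln(1+c\ell t)\ge2t$ for large $n$. Apply Lemma 3 with $\delta=1/\ell$. The two hypotheses on $N$ give $\rho\le t$ for large $n$, and so $\Delta(Q)\ge t$. ∎

### 3.3 A matching guarantee for centroid body scaling

**Theorem 5 (Upper bound).** *Let the model be admissible and $\epsilon,\delta\in(0,1)$. If $N\ge C\ell^6n^\kappa/(\epsilon^2\delta)$, then centroid body scaling has error at most $\epsilon$ with probability at least $1-\delta$.*

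*Proof idea.* If all rows $z_k$ were short, matrix concentration would finish the proof. They need not be short. The sample may contain enormous entries, which stretch $\bar\Gamma$ along a few coordinates. We call these coordinates wild. A single large entry in a row does little harm, because it mainly affects the diagonal. So we show that the rest of each row is short, and that the mass of a wild column rarely meets the mass of another column.

*Proof.* Let $\eta=n^\kappa/N$ and $R=(2Mn)^{1/p}$. By Markov's inequality, $\Pr(|S_i|>R)\le1/(2n)$ and $\Pr(\|S\|>R)\le\Pr(\|S\|_p>R)\le1/2$. Put
$$v_i=\mathbb E\min\{1,S_i^2/R^2\},\qquad \tau_i=\mathbb E|S_i|\mathbf 1\{|S_i|>R\},\qquad \hat\tau_i=\frac1N\sum_k|s_{ki}|\mathbf 1\{|s_{ki}|>R\}.$$
Hölder's inequality gives $\tau_i\le M^{1/p}v_i^{1/r}$. Together with (5), this yields
$$v_i\ge cn^{-1-\nu},\qquad \tau_i^2/v_i\le Cv_i^{-\nu}\le Cn^{\kappa-1}.\tag{9}$$
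Steps 1–5 concern only the absolute values of the sample. Their estimates hold typically unless another probability is given.

*Step 1: the diagonal and the size of $\bar\Gamma$.* By (1), (6) and (7),
$$\|s_k^{-i}\|\le R\quad\Longrightarrow\quad|y_{ki}|\ge\frac{|s_{ki}|}{1+CR+|s_{ki}|/m_i}\ge c\min\{m_i,|s_{ki}|/R\}.\tag{10}$$
The variables $\mathbf 1\{\|s_k^{-i}\|\le R\}\min\{1,s_{ki}^2/R^2\}$ are independent over $k$ and have mean at least $v_i/2$. Since $Nv_i\ge C\ell$, the Chernoff bound gives $D_i\ge cNv_i$. That is,
$$z_{ki}^2\le Cy_{ki}^2/(Nv_i).\tag{11}$$

The same bound gives $\sum_ks_{ki}^2\mathbf 1\{|s_{ki}|\le R\}\le3NR^2v_i$. Splitting the entries at $R$, we obtain
$$\bar h(u)\le R\Big(3\sum_iv_iu_i^2\Big)^{1/2}+\sum_i\hat\tau_i|u_i|.$$
For $J\subseteq[n]$, apply $\langle u,y_k\rangle\le\bar h(u)$ with $u_i=\mathbf 1\{i\in J\}\,y_{ki}/v_i$. By Cauchy–Schwarz,
$$\sum_{i\in J}\frac{y_{ki}^2}{v_i}\le6R^2+2\sum_{i\in J}\frac{\hat\tau_i^2}{v_i}\qquad\text{for all }k\text{ and }J.\tag{12}$$

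*Step 2: wild and tame columns.* Call column $i$ *wild* if $\hat\tau_i>\tau_i+n^{\nu^2/2}$, and *tame* otherwise. By (9), (11) and (12) with $J=\{i\}$,
$$z_{ki}^2\le C\eta\qquad\text{for all }k\text{ and all tame }i.\tag{13}$$
Let $w$ be the number of wild columns. By (4) and $N\ge n^\kappa$,
$$\mathbb Ew\le Cn^{1-(p-1)\kappa-p\nu^2/2}=Cn^{\frac\nu{1+\nu}(1-\nu+\nu^2)}\le Cn^{(\kappa-2\nu)/2}.\tag{14}$$

*Step 3: the tame part of every row is short.* We claim that
$$T_k:=\sum_{i\text{ tame}}z_{ki}^2\le C\ell\eta\qquad\text{for all }k.\tag{15}$$
Let $J=\{i:\hat\tau_i\le2\tau_i\}$. By (9) and (12), $\sum_{i\in J}y_{ki}^2/v_i\le Cn^\kappa$.

Condition on row $k$. List the indices $i$ with $|s_{ki}|\le R$ in decreasing order of $s_{ki}^2/v_i$. This is also a decreasing order of $y_{ki}^2/v_i$. Row $k$ contributes nothing to $\hat\tau_i$ for a listed $i$. So for the listed indices, the events $i\in J$ are conditionally independent, and each has probability at least $1/2$.

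By the prefix bound and summation by parts, the sum of $y_{ki}^2/v_i$ over all but the first $C\ell$ listed indices is at most $8\sum_{i\in J}y_{ki}^2/v_i$. By (11), these indices contribute at most $C\eta$ to $T_k$. By the Chernoff bound, at most $C\ell$ indices are unlisted. So only $C\ell$ indices remain, and (13) bounds the tame ones among them. This proves (15).

*Step 4: two bounds in terms of ranks.* We first show that
$$y_{kj}^2\le\min\{m_j^2,\ C\ell n^{2\nu}s_{kj}^2/R^2\}.\tag{16}$$
The first bound holds because $y_k\in\bar\Gamma$. The second follows from $\omega(\|s_k\|_{\bar\Gamma})^2\le C\ell n^{\nu-1}$, which is trivial if $n\le C\ell$.

For larger $n$, the Chernoff bound shows that each row has at least $c_0n/4$ entries of absolute value at least $1/2$. It also shows that at most $c_0n/8$ columns have $\frac1N\sum_l|s_{li}|^p>32M/c_0$. Let $u_i=0$ on those columns and $u_i=\operatorname{sgn}s_{ki}$ on the others. Then $\langle u,s_k\rangle\ge cn$, and $\bar h(u)\le Cn^{1/p}$ by (3). Thus $\|s_k\|_{\bar\Gamma}\ge cn^{1/r}$, and (16) follows from (1).

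Let $\pi_j(k)$ be the rank of row $k$ in decreasing order of $|s_{kj}|$, with ties broken uniformly at random. Given column $j$ and this order, apply the prefix bound to the events $\|s_l^{-j}\|\le R$. By (10), whenever $\pi_j(k)\ge C\ell$,
$$D_j\ge c\,\pi_j(k)\min\{m_j^2,s_{kj}^2/R^2\}.$$
Combine this with (16), and use $z_{kj}^2\le1$ for smaller ranks. We get
$$z_{kj}^2\le C\ell n^{2\nu}/\pi_j(k).\tag{17}$$

For $i\ne j$, put $a_k=\omega(\|s_k^{-j}\|_{\bar\Gamma})^2s_{ki}^2$. Let $\pi_{ij}(k)$ be the rank of $k$ in decreasing order of $a_k$, with ties broken by index. This order does not depend on column $j$. By (1), (6) and (7), we have $y_{ki}^2\le a_k$ for every $k$, and $y_{ki}^2\ge ca_k$ when $|s_{kj}|\le2$. Given the other columns, apply the prefix bound to the events $|s_{lj}|\le2$. It gives $D_i\ge c\,\pi_{ij}(k)a_k$ whenever $\pi_{ij}(k)\ge C\ell$. Hence, for all $k$,
$$z_{ki}^2\le C\ell/\pi_{ij}(k).\tag{18}$$

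*Step 5: wild columns overlap little with other columns.* By (17) and (18),
$$W:=\sum_{\substack{i\ne j\\ \text{both wild}}}\sum_kz_{ki}^2z_{kj}^2\le\sum_{\substack{i\ne j\\ \text{both wild}}}\sum_k\frac{C\ell^2n^{2\nu}}{\pi_{ij}(k)\,\pi_j(k)}.$$
Wildness is a symmetric function of a column's entries. So $\pi_j$ remains a uniform permutation after conditioning on the other columns and on whether $j$ is wild. Different columns are wild independently. By (14), the right side therefore has expectation at most
$$C\ell^4n^{2\nu}(\mathbb Ew)^2/N\le C\ell^4\eta.$$
By Markov's inequality, outside a further event of probability $2\delta$,
$$W\le C\ell^4\eta/\delta\le1,\qquad w\le Cn^{\kappa-2\nu}/\delta.\tag{19}$$
Let $U_k=\sum_{i\text{ wild}}z_{ki}^2$. Since each $z_{ki}^2\le1$, we have $U_k^2\le U_k+W$. Thus $U_k\le2$.

Now fix any column $j$ and set
$$\xi_k=C\min\Big\{\eta,\ \frac{\ell n^{2\nu}s_{kj}^2}{NR^2v_j}\Big\},\qquad b_k=\min\Big\{2,\sum_{i\ne j,\ i\text{ wild}}\frac{C\ell}{\pi_{ij}(k)}\Big\}.$$
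The $\xi_k$ are independent of one another and of $(b_k)_k$. Splitting at $|s_{kj}|=R$ gives $\mathbb E\xi_k\le C(\ell n^{2\nu}/N+\eta/n)$. Also $\sum_kb_k\le C\ell^2w$. Apply the Chernoff bound given the other columns, and then use (19) and $w\le n$:
$$\sum_kb_k\xi_k\le C\ell^2w\Big(\frac{\ell n^{2\nu}}N+\frac\eta n\Big)+C\ell\eta\le\frac{C\ell^3\eta}\delta.$$
If $j$ is tame, then $z_{kj}^2\le\xi_k$ by (11), (13) and (16), and $U_k\le b_k$ by (18). Hence
$$\sum_kz_{kj}^2U_k\le C\ell^3\eta/\delta\qquad\text{for all tame }j.\tag{20}$$

*Step 6: the signs.* Condition on absolute values for which the estimates above hold. Let $G_k$ be $z_kz_k^T$ with its diagonal removed. These matrices are independent, symmetric and centered, and $\operatorname{off}(\bar Q)=\|\sum_kG_k\|$.

The matrix $\sum_k\mathbb EG_k^2$ is diagonal, with $j$-th entry $\sum_kz_{kj}^2\sum_{i\ne j}z_{ki}^2$. Tame indices $i$ contribute at most $\max_kT_k$. The contribution of wild indices $i$ is bounded by (19) if $j$ is wild, and by (20) if $j$ is tame. Also $\|G_k\|^2\le\|G_k\|_F^2\le T_k^2+2T_kU_k+W$. Therefore
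$$\Big\|\sum_k\mathbb EG_k^2\Big\|\le a^2,\qquad\max_k\|G_k\|\le a,\qquad\text{where }a^2=C\ell^4\eta/\delta.$$
Under these conditions, the matrix Bernstein inequality [Tro12] states that
$$\Pr\Big(\Big\|\sum_kG_k\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2a^2+2at/3}\Big).$$
So typically $\operatorname{off}(\bar Q)\le C\ell^3\sqrt{\eta/\delta}$. By (2) and Lemma 3, $\Delta(Q)\le\epsilon$ with probability at least $1-3\delta-O(1/N)$. Replacing $\delta$ by $\delta/4$ completes the proof. ∎

### 3.4 Comparison with the empirical covariance

**Proposition 6.** *(a) For every admissible model and $N\ge Cn^2/(\epsilon^2\delta)$, where $\epsilon,\delta\in(0,1)$, orthogonalization via covariance has error at most $\epsilon$ with probability at least $1-\delta$.*

*(b) For large $n$ and any $N\ge n$, there is an admissible model on which its error is at least $c\min\{1,n/\sqrt N\}$ with probability at least $2/5$.*

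*Proof.* Here let $z_{ki}=s_{ki}/(\sum_ls_{li}^2)^{1/2}$, with $0/0=0$.

(a) By (5), the probability that some column vanishes is at most $ne^{-c_0N}\le\delta/2$. By exchangeability, $\mathbb Ez_{ki}^2\le1/N$. Symmetry and independence then give $\mathbb E\sum_{i\ne j}(\sum_kz_{ki}z_{kj})^2\le n^2/N$. Now apply Markov's inequality and (2).

(b) Take $\lfloor n/2\rfloor$ spiked variables of rate $1/N$, and let the others have rate $200/n^2$. A row has spikes in both blocks with probability between $8/N$ and $1/2$. So such a row exists with probability at least $0.99$. Condition on the first one, row $k$, and pick spiking coordinates $i,j$ in it, one from each block.

This conditioning at most doubles expectations of nonnegative functions of another row. Since $\theta_iH_i^2\ge1$, we get $\mathbb E\sum_{l\ne k}x_{li}^2\le4N\theta_iH_i^2$. So $z_{ki}^2\ge1/(1+400N\theta_i)$ with probability at least $0.99$, and likewise for $j$. In that case $|z_{ki}z_{kj}|\ge c\min\{1,n/\sqrt N\}$. By sign symmetry, $|\sum_lz_{li}z_{lj}|\ge|z_{ki}z_{kj}|$ with conditional probability at least $1/2$. The claim follows from (2). ∎

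Note that $\kappa>2$ exactly when $\gamma<\sqrt5-2$. For such $\gamma$, take $N=\lceil n^a\rceil$ with $2<a<\kappa$. On the model of Theorem 4, the error of the covariance then tends to zero, while that of centroid body scaling is at least $1$ with high probability. For $\gamma>\sqrt5-2$ and $\kappa<a<2$, centroid body scaling succeeds on every admissible model and the covariance does not.

## 4 Limits of membership oracles for the centroid body

An *$\epsilon$-weak membership oracle* receives a point $q$ and samples of $X$. It must answer YES if $q+\epsilon B_2^n\subseteq\Gamma X$, and NO if $q$ is at distance more than $\epsilon$ from $\Gamma X$. The oracle of [AGNR17] answers YES exactly when $q\in\Gamma_N$.

We first describe the lower bound informally. A spike of height $N^{1/p}$ and rate $1/N$ widens the centroid body by about $N^{-1/r}$ along its coordinate. If all coordinates have such spikes, the body gains a small cube as a Minkowski summand. The corner of that cube is at distance $\sqrt nN^{-1/r}$ from its center. A query near this corner asks whether almost all coordinates have a nonzero spike rate. But only a few spikes are observed per coordinate, and then a zero rate is hard to tell from a small one.

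### 4.1 Formal argument

**Lemma 7.** *Let $n$ be large, $N\ge n$, $d=\lceil2\ln n\rceil$, $\theta=d/(15N)$ and $\tau=\theta^{1/r}/d^2$. There are two priors $\Pi_0,\Pi_1$ on vectors $X$ of independent spiked variables, with $X_1$ a random sign, such that:*

1. *The two induced laws of $N$ samples are within total variation distance $2/n$.*
2. *Under $\Pi_1$, always $\Gamma X\supseteq(1-n\theta)\big([-1,1]\times[-\tau,\tau]^{n-1}\big)$, provided $n\theta\le1$.*
3. *Under $\Pi_0$, the set $Z$ of indices $i\ge2$ with spike rate zero has size at least $n/(2\sqrt d)$, with probability $1-o(1)$.*

*Proof.* Let $\xi+d$ be binomial with parameters $2d$ and $1/2$. Under $\Pi_0$, draw $\xi_2,\dots,\xi_n$ independently from the law of $\xi$ conditioned to be even. Under $\Pi_1$, condition it to be odd. Give $X_i$ height $H=\theta^{-1/p}$ and rate $\theta_i=\theta\xi_i^2/d^2\le\theta$.

1. The $2d$-th finite difference annihilates polynomials of degree below $2d$. So $\mathbb E(-1)^\xi\xi^{2t}=0$ for $0\le t<d$, and $\theta_i$ has the same moments of order below $d$ under both priors. A given spike pattern with $m$ spikes in column $i$ has probability $\mathbb E\theta_i^m(1-\theta_i)^{N-m}$. Expanding this in powers of $\theta_i$ bounds the total variation distance for that column by
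$$\sum_{m+l\ge d}\binom Nm\binom{N-m}l\theta^{m+l}\le\sum_{t\ge d}\frac{(2N\theta)^t}{t!}\le\sum_{t\ge d}\Big(\frac{2e}{15}\Big)^t\le2e^{-d}\le\frac2{n^2}.$$
The columns are independent under both mixtures, so we may sum over them.

2. No coordinate spikes with probability at least $1-n\theta$. Coordinate $i$ alone spikes with probability at least $(1-n\theta)\theta_i$. Condition on these disjoint events and use (3):
$$h_{\Gamma X}(u)\ge(1-n\theta)\Big(|u_1|+\sum_{i\ge2}\theta_iH|u_i|\Big).$$
When $\xi_i$ is odd, $\theta_iH\ge\tau$.

3. Under $\Pi_0$ we have $\Pr(\xi_i=0)=2\binom{2d}d4^{-d}\ge1/\sqrt d$. Apply Chebyshev's inequality. ∎

**Theorem 8 (Lower bound for every oracle).** *Let $n\ge n_0(\gamma)$, $0<\epsilon\le1/6$ and*
$$N\le\Big(\frac{\sqrt n}{\epsilon\ln^3(n/\epsilon)}\Big)^{1+1/\gamma}.$$
*There is a point $q$ such that every randomized algorithm using $N$ samples fails the $\epsilon$-weak membership query at $q$ with probability greater than $1/3$ on some admissible model. In this model $A$ is diagonal with entries in $[1,2]$.*

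*Proof.* An algorithm can ignore samples, so we may take $N$ to be the integer part of the stated bound. Use the priors of Lemma 7. Since $r>2$, for large $n$ we have $N\ge dn/\epsilon^2$, uniformly in $\epsilon$. Thus $n\theta\le\epsilon$. Let
$$q=(1-3\epsilon)(1,\tau,\dots,\tau).$$

Under $\Pi_1$, part 2 of the lemma gives $q/(1-2\epsilon)\in\Gamma X$. Since $|X_i|\ge1$, (3) gives $\frac12B_2^n\subseteq\Gamma X$. By convexity, $q+\epsilon B_2^n\subseteq\Gamma X$, and the required answer is YES.

Under $\Pi_0$, suppose that $|Z|\ge n/(2\sqrt d)$. Put $a=(2\ln(1/\epsilon))^{-1/2}$ and $u=e_1+a\mathbf 1_Z/\sqrt{|Z|}$. Let $V=|Z|^{-1/2}\sum_{i\in Z}X_i$, a normalized sum of random signs. Averaging over $X_1$ and using Hoeffding's inequality,
$$h_{\Gamma X}(u)=\mathbb E\max\{1,a|V|\}\le1+2\int_1^\infty e^{-t^2/(2a^2)}\,dt\le1+2a^2e^{-1/(2a^2)}\le1+\epsilon.$$
On the other hand, with $\lambda=\ln(n/\epsilon)$ and $n$ large,
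$$a\tau\sqrt{|Z|}\ge c\sqrt n\,N^{-1/r}\lambda^{-11/4}\ge c\epsilon\lambda^{1/4}\ge12\epsilon.$$
Hence $\langle u,q\rangle\ge(1-3\epsilon)(1+12\epsilon)\ge1+3\epsilon$. As $\|u\|<2$, the distance from $q$ to $\Gamma X$ exceeds $\epsilon$, and the required answer is NO.

By part 1, the probabilities of answering YES under the two priors differ by at most $2/n$. So the average failure probability under one of the priors is at least $1/2-o(1)$. ∎

The same priors apply to the quantities that centroid body scaling is meant to compute.

**Corollary 9.** *Let $n$ be large and $N\ge n\ln^2n$, and suppose that $F=(\sqrt nN^{-1/r}/\ln^3n)^{1/2}\ge1$. No algorithm given $x_1,\dots,x_N$ estimates $\|x_1\|_{\Gamma X}$ within a factor $F$, with probability $2/3$, on all admissible models.*

*Proof.* In Lemma 7 we now have $n\theta=o(1)$, so $x_1\in\{\pm1\}^n$ with probability $1-o(1)$. In that case $\|x_1\|_{\Gamma X}\le2/\tau$ under $\Pi_1$. Under $\Pi_0$, testing against the restriction of $x_1$ to $Z$ gives $\|x_1\|_{\Gamma X}\ge\sqrt{|Z|}$. With probability $1-o(1)$, this exceeds $F^2\cdot2/\tau$. Comparing the estimate with $2F/\tau$ would then distinguish the priors, contradicting part 1 of the lemma. ∎

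For $N=n^\kappa\,\mathrm{polylog}(n)$ we have $F=n^{\nu^3/4-o(1)}$, because $\kappa/r=(1-\nu^3)/2$. So at the sample size of Theorem 5, centroid body scaling succeeds although its true scaling factors cannot be estimated within this growing factor.

It remains to show that the oracle of [AGNR17] attains Theorem 8. Only a lower estimate on $h_N$ has to hold uniformly, and such estimates survive truncation. This principle is well known; see the discussion in [Men20].

**Proposition 10.** *Let the model be admissible, $\|A\|\le s_M$ and $N\ge C(s_M\sqrt n/(\epsilon\delta))^{1+1/\gamma}$. For each $q$, the test $q\in\Gamma_N$ answers the $\epsilon$-weak membership query correctly with probability at least $1-\delta$.*

*Proof.* First let $A=I$ and write $h=h_{\Gamma S}$. For $\|u\|\le1$, (3) gives $\mathbb E|\langle u,S\rangle|^p\le Mn^{1-p/2}$. So by (4),
$$\mathbb E|h_N(u)-h(u)|\le Cn^{1/p-1/2}N^{-1/r}=C\sqrt n\,(nN)^{-1/r}.\tag{21}$$

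Let $\tilde S=S\,\mathbf 1\{\|S\|_\infty\le N^{1/p}\}$, and define $\tilde s_k$, $\tilde h$ and $\tilde h_N$ accordingly. Then $\tilde h_N\le h_N$. The discarded event has probability at most $Mn/N$, so Hölder's inequality gives $h(u)-\tilde h(u)\le M\sqrt nN^{-1/r}$. By symmetrization and the contraction principle [LT91, Theorem 4.12], applied to the 1-Lipschitz function $|\cdot|$,
$$\mathbb E\sup_{\|u\|\le1}|\tilde h(u)-\tilde h_N(u)|\le4\,\mathbb E\Big\|\frac1N\sum_k\sigma_k\tilde s_k\Big\|\le4\sqrt{MnN^{\nu-1}}=4\sqrt{Mn}\,N^{-1/r}.$$
Therefore
$$\mathbb E\sup_{\|u\|\le1}\big(h(u)-h_N(u)\big)\le C\sqrt nN^{-1/r}.\tag{22}$$
For general $A$, replacing $u$ by $A^Tu$ multiplies the bounds (21) and (22) by at most $s_M$.

Suppose that $q+\epsilon B_2^n\subseteq\Gamma X$. By (22) and Markov's inequality, with probability at least $1-\delta$ every unit vector $u$ satisfies $\langle u,q\rangle\le h_{\Gamma X}(u)-\epsilon\le h_N(u)$. Then $q\in\Gamma_N$.

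Suppose instead that $q$ is at distance more than $\epsilon$ from $\Gamma X$. Fix a unit vector $u$ with $\langle u,q\rangle>h_{\Gamma X}(u)+\epsilon$. By (21), with probability at least $1-\delta$ we have $h_N(u)<\langle u,q\rangle$. Then $q\notin\Gamma_N$. ∎

## References

[AGNR15] J. Anderson, N. Goyal, A. Nandi and L. Rademacher. Heavy-tailed independent component analysis. *FOCS*, 2015. arXiv:1509.00727.

[AGNR17] J. Anderson, N. Goyal, A. Nandi and L. Rademacher. Heavy-tailed analogues of the covariance matrix for ICA. *AAAI*, 2017. arXiv:1702.06976.

[CB05] A. Chen and P. J. Bickel. Consistent independent component analysis and prewhitening. *IEEE Transactions on Signal Processing*, 53(10):3625–3632, 2005.

[DLLO16] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6), 2016.

[HY20] J. Heiny and J. Yao. Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations. arXiv:2003.03857, 2020.

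[LLL+26] Y. Li, Z. Lin, Y. Liu, J. Xie and H. Zhao. Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731, 2026.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Men20] S. Mendelson. Approximating $L_p$ unit balls via random sampling. arXiv:2008.08380, 2020.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[VV11] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.
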